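\documentclass[a4paper,preprint,pre]{revtex4}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tree}{\mathbb{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}

\begin{document}

\title{The mixing transition in noisy Boolean networks of odd connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A path expansion is used to bound the time in which a noisy Boolean network forgets its initial state. Each of $N$ sites reads $k$ uniformly chosen sites through a Boolean function drawn independently from a fixed distribution. Wiring and functions are quenched, and every output is flipped with probability $p$. Mozeika and Saad showed that, for functions balanced on average, zero is the only stationary magnetization when $1-2p$ is below an explicit bound $b(k)$. For odd $k\ge3$ we prove that the same inequality makes the entire $N$-site state mix in total variation, for every distribution of functions and from every initial state. With high probability this takes at most $(\frac12+o(1))\log N/\log[b(k)/(1-2p)]$ steps. Both the threshold and the constant are sharp: majority networks need this many steps, and they retain memory for a time exponential in $N$ when $1-2p>b(k)$. For even $k$ we obtain logarithmic mixing for all distributions when $1-2p<b(k+1)$, and for unate functions balanced on average when $1-2p<b(k)$.
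\end{abstract}

\maketitle

\section{Introduction}

Kauffman proposed random Boolean networks as a model of gene regulation~\cite{Kauffman}. Each of $N$ binary sites applies a Boolean function to $k$ randomly chosen sites, and neither the functions nor the wiring change with time. If each output is flipped with probability $p>0$, the network is an irreducible Markov chain and eventually forgets where it started. The distinction between an ergodic and an ordered phase therefore lies in how the time needed to forget grows with $N$.

Most work on this question concerns order parameters. The annealed approximation~\cite{Derrida} has been applied to noisy networks with uniformly random functions~\cite{PD} and with threshold or majority functions~\cite{Huepe,Peixoto}. Mozeika and Saad~\cite{MS} derived the recursion for the magnetization for an arbitrary distribution of functions. Writing $\theta=1-2p$, they proved that if the functions are balanced on average, then zero is its unique and stable fixed point whenever $\theta<b(k)$, where
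\begin{equation}
b(k)=\frac{2^{k-1}}{k\binom{k-1}{(k-1)/2}}\quad(k\text{ odd}),\qquad b(k)=b(k-1)\quad(k\text{ even}).
\end{equation}
They suggested that for odd $k$ this bound marks the breaking of ergodicity in general. In support they cited the theorem of Evans and Schulman~\cite{ES03}, due to Hajek and Weller for $k=3$~\cite{HW}, that $b(k)$ is the noise threshold of Boolean formulas.

These results describe a single spin, with $N\to\infty$ taken before $t\to\infty$. They do not exclude memory held in correlations among many spins. The best general bound known to us for the whole state is the signal decay estimate of Evans and Schulman~\cite{ES99}, see also~\cite{PW}. It gives logarithmic mixing when $\theta<1/\sqrt k$. This falls short of $b(k)$ for every odd $k\ge3$: the two values are $0.577$ and $2/3$ for $k=3$, and their ratio tends to $\sqrt{2/\pi}$. Makur, Mossel and Polyanskiy~\cite{MMP} reached $b(k)$ for a whole layer of a random acyclic network of majority functions, using monotonicity. Site-by-site couplings cannot do the same for general functions. With parity functions, for example, one disagreement produces about $k\theta$ new ones per step, and $kb(k)>1$.

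The aim of this paper is to close the gap for quenched recurrent networks of odd connectivity $k\ge3$. We show that for $\theta<b(k)$ the whole state mixes in logarithmic time, with no assumption of balance or monotonicity, even if the initial state is chosen with knowledge of the network. We also find the largest mixing time over all distributions of functions, to leading order, and show that it becomes exponential for $\theta>b(k)$.

The method expands the response to an initial spin over directed walks. Each step of a walk carries a signed factor that depends on the other inputs of the function it passes through. Averaging over these inputs recovers the contraction known for formulas, but is legitimate only if the final state reveals little about them. We prove that this is so on the tree that describes the network locally. Links between reconstruction on trees and mixing are familiar for reversible dynamics~\cite{BKMP}. Our reconstruction estimate combines the erasure comparison of~\cite{ES99,PW} with the chain-rule argument behind the area theorem of coding theory~\cite{MMU}.

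Section~\ref{sec:model} defines the model. Section~\ref{sec:method} develops the expansion and derives a mixing criterion. Section~\ref{sec:results} contains the main result, Theorem~\ref{thm:main}, and the partial results for even $k$. Section~\ref{sec:discussion} lists open questions. The reconstruction estimate and the disorder averages are proved in the appendices.

\section{Model\label{sec:model}}

Fix $k\ge2$, a distribution $\mathcal P$ on the functions $\{-1,1\}^k\to\{-1,1\}$, and $\theta=\tanh\beta=1-2p\in(0,1)$. Each site $i\in[N]$ receives a function $\alpha_i$ with law $\mathcal P$ and inputs $i_1,\dots,i_k$ uniform in $[N]$, all independently. We say that the \emph{wire} $(i,j)$ leaves $i_j$ and enters its \emph{child} $i$ in \emph{slot} $j$. The spins are updated in parallel,
\begin{equation}
S_i(t)=\eta_i(t)\,\alpha_i\big(S_{i_1}(t-1),\dots,S_{i_k}(t-1)\big),\label{eq:rule}
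\end{equation}
where the $\eta_i(t)$ are independent signs of mean $\theta$. This is the model of~\cite{MS}. A pair $(i,t)$ is called a \emph{node}. Thermal averages are written $\av{\cdots}$ and disorder averages $\E$. ``With high probability'' refers to the disorder, as $N\to\infty$.

For fixed disorder let $P$ be the transition matrix of (\ref{eq:rule}). Memory is measured by
\begin{equation}
d(t)=\max_{x,y\in\{-1,1\}^N}\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\rm TV}.
\end{equation}
This is non-increasing in $t$, and the worst-case distance to the stationary distribution lies between $d(t)/2$ and $d(t)$. We put $\Sigma(x)=\sum_ix_i$.

Functions of spins are identified with their multilinear extensions. Thus $F(y)$ is the average of $F$ over independent spins with means $y_i$, and $\partial_iF$ is half the difference between the values at $y_i=1$ and $y_i=-1$. A function is \emph{unate} if in each variable it is either non-decreasing or non-increasing. The distribution $\mathcal P$ is \emph{balanced on average} if $\E\alpha(0,\dots,0)=0$.

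\section{Path expansion analysis\label{sec:method}}

\subsection{The limiting tree}

Near a typical site the network looks like the following random tree $\Tree$. Start from a root $o$. Give every vertex an independent function with law $\mathcal P$ and a new input vertex for each slot not yet filled. For each $j\in[k]$, give it also a Poisson$(1)$ number of new children that read it in slot $j$. Deleting a vertex leaves its \emph{input branches} and its \emph{child branches}. Distances ignore the direction of the wires.

Give the $k^L$ ancestors of a vertex $u$ in generation $L$ independent spins with arbitrary means. The means then propagate by
\begin{equation}
m_v=\theta\alpha_v(m_{v_1},\dots,m_{v_k}).\label{eq:means}
\end{equation}
The possible means at $u$ form an interval, which decreases with $L$. We say that \emph{the tree forgets} if this interval shrinks almost surely to a point, again denoted $m_u$. These limits satisfy (\ref{eq:means}), and $m_u$ depends only on the functions at $u$ and its ancestors. We then define the response rate
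\begin{equation}
\lambda=\theta\sum_{j=1}^k\E\,\big|\partial_j\alpha_o(m_{o_1},\dots,m_{o_k})\big|.
\end{equation}

A tree that forgets carries a natural law $\mu$ for spins $(X_u)$. On a finite connected set of vertices, give the inputs from outside the set independent spins of means $m_u$ and apply (\ref{eq:rule}). These laws are consistent. The outside inputs have disjoint sets of ancestors. Hence, if one instead fixes all spins $L$ time steps before the root, the law on the finite set tends to $\mu$ as $L\to\infty$, uniformly in the fixed spins.

Forgetting concerns ancestors only. We also need a spin to be nearly independent of distant spins in all directions. A sufficient condition is
\begin{equation}
k\theta^2\max\{\tfrac12,r^{k-1}\}<1,\qquad r=1-(1-\theta^2)\rme^{-k\theta^2}.\label{eq:H}
\end{equation}

\begin{proposition}\label{prop:rec}
Suppose that the tree forgets and that (\ref{eq:H}) holds. Let $O_R$ be the spins at distances $R$ and $R+1$ from $o$. Then $\E\,I(X_o;O_R)\to0$ as $R\to\infty$, where $I$ is mutual information under $\mu$.
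\end{proposition}

This is proved in Appendix~\ref{app:rec}. The rest of this section establishes the following criterion.

\begin{proposition}\label{prop:crit}
Suppose that the tree forgets, and let $\max\{\lambda,\theta\}<\rho<1$ and $\eps,C>0$. With high probability the following hold for all $t\le C\log N$.

(i) If (\ref{eq:H}) holds, then $d(t)\le N^{1/2+\eps}\rho^t$, and $\Var\Sigma(S(t))\le N^{1+\eps}$ from every deterministic initial state.

(ii) If $\mathcal P$ is supported on unate functions, then $d(t)\le N^{1+\eps}\rho^t$.
\end{proposition}

\subsection{Expansion over walks}

Integrating along the segment between two initial states gives
\begin{equation}
d(t)\le\sup_{|f|\le1}\ \sup_{z\in[-1,1]^N}\ \sum_v|\partial_vP^tf(z)|.\label{eq:grad}
\end{equation}
Fix $t\ge1$, a function $f$ and a vector $z$, and let $S(0)$ have independent spins with means $z$. A sign of mean $\theta$ is a product of two independent signs of mean $\sqrt\theta$. We may therefore perform the last update with $\sqrt\theta$ in place of $\theta$, provided that we replace $f$ by $F_t(x)=f(\sqrt\theta x)$. We do so throughout the expansion, and put $F_s=P^{t-s}f$ for $s<t$. For $|f|\le1$, Bessel's inequality reads $\sum_i(1-y_i^2)(\partial_if(y))^2\le1$, so that
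\begin{equation}
\sum_i(\partial_iF_t(x))^2\le\frac{\theta}{1-\theta}.\label{eq:bessel}
\end{equation}

For any $F$, the value $PF(x)=F(\theta\alpha_1,\dots,\theta\alpha_N)$ depends on $x$ through the signs carried by the wires. Order the wires, and switch those leaving $v$ from $-1$ to $1$ one at a time. Telescoping gives the exact identity
\begin{equation}
\partial_vPF(x)=\sum_{e=(c,j)\text{ leaving }v}\theta\,\big[\partial_j\alpha_c\cdot(\partial_cF)(\theta\alpha_1,\dots,\theta\alpha_N)\big]^e.\label{eq:step}
\end{equation}
In $[\cdots]^e$ the wires leaving $v$ that precede $e$ are \emph{clamped} to $1$, and those that follow $e$ are clamped to $-1$. All other wires carry the spins of $x$.

Iterating (\ref{eq:step}) produces directed walks $\gamma=(v_0,e_1,v_1,\dots,e_\tau,v_\tau)$, with $e_s=(v_s,j_s)$. Let $\av{\cdots}_\gamma$ refer to the dynamics in which, during update $s$, the wires leaving $v_{s-1}$ other than $e_s$ are clamped in this way. The walk contributes
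\begin{equation}
\mathcal T_\gamma=\theta_\gamma\av{W_\gamma\,\partial_{v_\tau}F_\tau(S(\tau))}_\gamma,\qquad W_\gamma=\prod_{s=1}^\tau\partial_{j_s}\alpha_{v_s}.\label{eq:term}
\end{equation}
The $s$th factor is evaluated on the other $k-1$ wires entering $v_s$ during update $s$. The prefactor $\theta_\gamma$ is $\theta^\tau$ if $\tau<t$, and $\theta^{t-1/2}$ if $\tau=t$.

For $\tau<t$, the term $\mathcal T_\gamma$ is the sum of the terms of the one-step extensions of $\gamma$, so we may choose where to stop. Fix an integer $T\ge1$, and stop a walk at the first length $\tau\ge T$ at which it is not self-avoiding. Let $\mathcal L_\tau$ be the set of walks stopped at length $\tau$, and $\mathcal S_t$ the set of self-avoiding walks of length $t$. For $t\ge T$,
\begin{equation}
\partial_vP^tf(z)=\sum_{\gamma\in\mathcal S_t,\ v_0=v}\mathcal T_\gamma+\sum_{\tau=T}^t\ \sum_{\gamma\in\mathcal L_\tau,\ v_0=v}\mathcal T_\gamma.\label{eq:expansion}
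\end{equation}

\subsection{The weight of a walk}

Fix $R\ge3$ and $L\ge R+2$, and put $K=2R+L+2$. The \emph{trace} of one or two walks is the graph formed by their wires. A site of the trace is \emph{plain} if exactly one wire of the trace enters it, exactly one leaves it, and no walk visits it within $K$ steps of either of its ends. For a plain site $v$ of $\gamma$, delete these two wires from the network and let $\mathcal N_v$ consist of all wires incident with sites at distance less than $K$ from $v$. A set $G$ of plain sites is \emph{admissible} if the graphs $\mathcal N_v$, $v\in G$, are disjoint trees and each meets $\gamma$ only in its own root $v$. The empty set is admissible.

Let $v\in G$ be first visited at time $s$, through slot $j$. Place $v$ at time $s$, and give the other sites of $\mathcal N_v$ the times for which every wire advances by one step. Call the resulting nodes \emph{hidden} at distances $1,\dots,R-1$ from $v$, and \emph{observed} at distances $R$ and $R+1$.

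Given $S(0)$, the probability of a trajectory is a product of one transition factor per node. In each branch of $\mathcal N_v$, consider the product of those factors of its nodes that involve hidden spins. For the branch of an input $u$, let $M_u$ be the mean of the spin at $u$ when the hidden spins are weighted by this product. For the branch of a child $c$, let $\ell_c(\pm)$ be the sum of the product over the hidden spins when the wire from $v$ carries $\pm1$. These are functions of the observed spins. On $\Tree$, they give the posterior mean and the likelihood ratio $\ell_c(+)/\ell_c(-)$ of the observed spins of the branch under $\mu$. Set
\begin{equation}
A_v=|\partial_j\alpha_v(M)|,\qquad B_v=\prod_c\max\left\{\frac{\ell_c(+)}{\ell_c(-)},\frac{\ell_c(-)}{\ell_c(+)}\right\}.
\end{equation}
We have $A_v\le1$, and each factor of $B_v$ lies in $[1,\rme^{2\beta}]$.

Let $U_v$ consist of the hidden and observed nodes, together with their ancestors within the branches at times later than $s-L$. All inputs of these nodes belong to $\mathcal N_v$. Then $A_v$ is a function of $S(s-L)$ and of the noise in $U_v$. The variable $B_v$ is a function of these and of the spin $S_v(s)$. Let $B_v^*$ be its maximum over that spin, with the noise held fixed. Define
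\begin{equation}
a_1(v)=\theta\max_{S(s-L)}\av{A_v},\qquad a_2(v)=\theta\max_{S(s-L)}\av{(A_vB_v^*)^2}^{1/2},
\end{equation}
where the averages are over the noise in $U_v$. These numbers depend only on $j$ and on the tree $\mathcal N_v$ with its functions, and $a_1\le a_2$. Finally, let
\[
\Delta=\left\lceil\frac{2\log N}{\log\log N}\right\rceil,\qquad Q=\left(\frac{1+\sqrt\theta}{1-\sqrt\theta}\right)^{\Delta}=N^{o(1)},
\]
and, minimizing over admissible sets, put
\begin{equation}
w_1(\gamma)=\min_G\ \theta^{\tau-1-|G|}\prod_{v\in G}a_1(v),\qquad w_2(\gamma)=\min_G\ Q^{\tau-|G|}\prod_{v\in G}a_2(v).
\end{equation}
The weights do not depend on $t$, $f$ or $z$.

\begin{proposition}\label{prop:weight}
For every walk of length $1\le\tau\le t$ we have $|\mathcal T_\gamma|\le w_1(\gamma)\max|\partial_{v_\tau}F_\tau|$. If all out-degrees are at most $\Delta$, there is also a function $Y_\gamma$ of the unclamped trajectory such that
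\[
\mathcal T_\gamma=\av{Y_\gamma\,\partial_{v_\tau}F_\tau(S(\tau))},\qquad\av{Y_\gamma^2}^{1/2}\le w_2(\gamma).
\]
\end{proposition}

\begin{proof}
Fix an admissible $G$. Let $\mathcal G$ be generated by all spins up to time $\tau$, except the hidden spins and the spins $S_{v_s}(s)$, $1\le s\le\tau$, of the walk. Since $\partial_{v_\tau}F_\tau$ does not depend on the coordinate $v_\tau$, its value at $S(\tau)$ is $\mathcal G$-measurable.

In the clamped dynamics the spins of the walk are read only along the walk, so their factors sum to one. Given $\mathcal G$, the hidden spins of different branches are then independent, and an input $u$ of $v\in G$ has mean $M_u$. The factors of $W_\gamma$ at the remaining steps are $\mathcal G$-measurable and have modulus at most one. By multilinearity,
\begin{equation}
\big|\av{W_\gamma\,|\,\mathcal G}_\gamma\big|\le\prod_{v\in G}A_v.\label{eq:A}
\end{equation}

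Next compare the clamped and unclamped probabilities of an atom of $\mathcal G$. In both, sum first over the hidden spins of the child branches. Each such branch leaves a factor $\ell_c(+)$ or $\ell_c(-)$. At each of the other $\tau-|G|$ updates, clamping changes at most $\Delta$ factors, each by a ratio of at most $Q^{1/\Delta}$. Comparing the remaining sums term by term, the density $\Lambda_\gamma$ of the clamped law on $\mathcal G$ satisfies
\begin{equation}
\Lambda_\gamma\le Q^{\tau-|G|}\prod_{v\in G}B_v.\label{eq:B}
\end{equation}
Take $Y_\gamma=\theta_\gamma\Lambda_\gamma\av{W_\gamma\,|\,\mathcal G}_\gamma$.

It remains to average the products. Let $v\in G$ have the latest first visit $s$. The noise in $U_v$ is independent of the states $S(s'-L)$, $s'\le s$, and of the noise in the other sets $U_{v'}$. Average over it first, and repeat with the remaining sites. This gives
\[
\Big\langle\prod_{v\in G}\theta A_v\Big\rangle_\gamma\le\prod_{v\in G}a_1(v),\qquad\Big\langle\prod_{v\in G}(\theta A_vB_v^*)^2\Big\rangle\le\prod_{v\in G}a_2(v)^2.
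\]
Both claims now follow from (\ref{eq:A}), (\ref{eq:B}) and $\theta_\gamma\le\theta^{\tau-1}\le\theta^{|G|}$.
\end{proof}

\subsection{Summation over walks}

Put $\omega_\tau=\sum_{\gamma\in\mathcal L_\tau}w_1(\gamma)$. Let $Z_i(t)$ and $Z_i'(t)$ be the sums of $w_2(\gamma)$ over the walks in $\mathcal S_t$ that end at $i$ and that start at $i$, respectively. The following bounds are proved in Appendix~\ref{app:disorder}.

\begin{proposition}\label{prop:disorder}
Assume the hypotheses of either part of Proposition~\ref{prop:crit}, and let $\max\{\lambda,\theta\}<\rho_0<1$. There are $R$, $L$ and $C_0$ with the following property. For each fixed $T$ there is an event $\mathcal E$ of probability $1-o(1)$, on which all out-degrees are at most $\Delta$, such that for large $N$ and $T\le\tau,t\le C\log N$,
\begin{equation}
\E[\1_{\mathcal E}\,\omega_\tau]\le C_0(\tau+1)^3\rho_0^\tau,\qquad\E\Big[\1_{\mathcal E}\sum_{\gamma\in\mathcal S_t}w_1(\gamma)\Big]\le C_0N\rho_0^t.\label{eq:first}
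\end{equation}
In case (i) we also have, uniformly in these $t$,
\begin{equation}
\E\Big[\1_{\mathcal E}\sum_i\big(Z_i(t)^2+Z_i'(t)^2\big)\Big]\le N^{1+o(1)}\rho_0^{2t}.\label{eq:second}
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
Choose $\rho_0<\rho$. By (\ref{eq:first}) and Markov's inequality,
\begin{equation}
\sum_{T\le\tau\le C\log N}\omega_\tau\rho^{-\tau}\le\frac12\label{eq:small}
\end{equation}
fails with a probability whose upper limit as $N\to\infty$ tends to zero with $1/T$. The conclusions do not involve $T$, so it suffices to prove them for fixed $T$ on $\mathcal E$ and the event (\ref{eq:small}).

Consider case (i). By Proposition~\ref{prop:weight} and Minkowski's inequality, the sum of $|Y_\gamma|$ over the walks in $\mathcal S_t$ ending at $i$ has $L^2$ norm at most $Z_i(t)$. The Cauchy--Schwarz inequality and (\ref{eq:bessel}) then bound the total contribution of $\mathcal S_t$ to (\ref{eq:grad}). For the stopped walks use $|\partial_vF_\tau|\le d(t-\tau)$. We obtain, for $t\ge T$,
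\begin{equation}
d(t)\le\Big(\frac{\theta}{1-\theta}\sum_iZ_i(t)^2\Big)^{1/2}+\sum_{\tau=T}^t\omega_\tau\,d(t-\tau).\label{eq:renewal}
\end{equation}
By (\ref{eq:second}), Markov's inequality and a union bound, with high probability the first term is at most $\frac12N^{1/2+\eps}\rho^t$ for all $T\le t\le C\log N$. The bound $d(t)\le N^{1/2+\eps}\rho^t$ is trivial for $t<T$ and large $N$. It follows for larger $t$ by induction from (\ref{eq:small}) and (\ref{eq:renewal}).

For the variance put $\Gamma(t)^2=\sum_v\max_x(\partial_vP^t\Sigma(x))^2$. Applying (\ref{eq:expansion}) to $f=\Sigma$ gives
\[
\Gamma(t)\le\Big(\sum_vZ_v'(t)^2\Big)^{1/2}+\sum_{\tau=T}^t\omega_\tau\,\Gamma(t-\tau),
\]
while $\Gamma(t)\le\sqrt N\Delta^T$ for $t<T$. The same induction yields $\Gamma(t)\le N^{1/2+\eps/3}\rho^t$. The spins at time $s$ are independent given $S(s-1)$. The martingale decomposition in time and the Poincar\'e inequality for product measures therefore give $\Var\Sigma(S(t))\le\sum_{n<t}\Gamma(n)^2\le N^{1+\eps}$.

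In case (ii), replace the first term of (\ref{eq:renewal}) by $\sum_{\gamma\in\mathcal S_t}w_1(\gamma)$ and use (\ref{eq:first}).
\end{proof}

\section{Results\label{sec:results}}

We first verify the criterion for every distribution of functions of odd connectivity. We then show that majority networks saturate the resulting bound, and finally turn to even connectivity. For $\theta<b(k)$ write
\begin{equation}
t_N=\frac{\log N}{2\log(b(k)/\theta)}.
\end{equation}

\subsection{Noise threshold for mixing}

\begin{theorem}\label{thm:main}
Let $k\ge3$ be odd, and fix $\theta,\eps\in(0,1)$. The following limits hold in probability as $N\to\infty$.

(a) If $\theta<b(k)$, then $d(\lceil(1+\eps)t_N\rceil)\to0$ for every distribution $\mathcal P$.

(b) If $\theta<b(k)$ and every function is the majority, then $d(\lfloor(1-\eps)t_N\rfloor)\to1$.

(c) If $\theta>b(k)$ and every function is the majority, then $d(\lfloor\rme^{cN}\rfloor)\to1$ for some $c=c(k,\theta)>0$.
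\end{theorem}

\begin{proof}[Proof of (a)]
Write $b=b(k)$. We begin with a differential form of the contraction for formulas found in~\cite{HW,ES03}: for every Boolean function $\alpha$ and $y\in[-1,1]^k$,
\begin{equation}
\theta\sum_j|\partial_j\alpha(y)|(1-|y_j|)\le\frac\theta b\,\big(1-|\theta\alpha(y)|\big).\label{eq:ES}
\end{equation}
To see this, let $\xi_1,\dots,\xi_k$ be independent uniform signs. Let $h(\xi)$ be the value of $\alpha$ at the point with coordinates $y_j+\xi_j(1-|y_j|)\sgn\partial_j\alpha(y)$, so that $|h|\le1$. For $|\sigma|\le1$,
\[
\sum_j|\partial_j\alpha(y)|(1-|y_j|)+\sigma\alpha(y)=\Big\langle h(\xi)\Big(\sigma+\sum_j\xi_j\Big)\Big\rangle\le\Big\langle\Big|\sigma+\sum_j\xi_j\Big|\Big\rangle=\frac1b.
\]
The last average does not depend on $\sigma$, because $\sum_j\xi_j$ is symmetric and never zero. Taking $\sigma=(\theta/b)\sgn\alpha(y)$ proves (\ref{eq:ES}).

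Suppose the ancestors of $o$ in generation $L$ have means in $[-\theta,\theta]$, as they do after one update. By (\ref{eq:ES}) and the chain rule, the gradient of the mean at $o$ with respect to these means has $\ell^1$ norm at most $(\theta/b)^L/(1-\theta)$. Hence the tree forgets. At the limiting means $m_u$, this norm is a sum over paths of products of independent factors, and its expectation is $\lambda^L$. Letting $L\to\infty$ gives $\lambda\le\theta/b$.

The left side of (\ref{eq:H}) increases with $\theta$, so we check it at $\theta=b$. For $k=3$ we have $k\theta^2=4/3$ and $r<0.854$, and the left side is below $0.98$. For $k=5$ we have $k\theta^2=64/45<2$ and $r^4<0.83^4<1/2$. Since $b(k+2)/b(k)=(k+1)/(k+2)$, both $b(k)$ and $(k+1)b(k)^2$ decrease along odd $k$. As $b(7)=16/35$, for $k\ge7$ this gives $\theta^2<0.21$ and $k\theta^2<1.68$, whence $r^{k-1}<0.853^6<1/2$. So (\ref{eq:H}) holds in all cases.

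Proposition~\ref{prop:crit}(i) now applies with any $\rho\in(\theta/b,1)$ and an arbitrarily small exponent in place of its $\eps$. Since $(\theta/b)^{t_N}=N^{-1/2}$, part (a) follows.
\end{proof}

Thus, above the noise level $p=(1-b(k))/2$, no observable of the network distinguishes two initial states after $(1+\eps)t_N$ steps. The observable and the initial states may both depend on the disorder.

\subsection{Majority networks}

For the majority function put $\phi(m)=\theta\Maj(m,\dots,m)$. On spins, $\partial_j\Maj$ is the indicator that the other $k-1$ inputs are tied. Hence
\begin{equation}
\phi'(m)=\frac{\theta}{b(k)}(1-m^2)^{(k-1)/2}.\label{eq:phi}
\end{equation}

\subsubsection{Paramagnetic phase}

The time $t_N$ is that at which a total spin $N(\theta/b)^t$ falls to the size $\sqrt N$ of its fluctuations. The same balance locates the cutoff of the noisy voter model~\cite{CPS}.

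\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $t=\lfloor(1-\eps)t_N\rfloor$. The expansion without stopping gives
\[
\frac{\mathrm d}{\mathrm dm}P^t\Sigma(m,\dots,m)=\theta^t\sum_\gamma\av{W_\gamma}_\gamma,
\]
where the sum is over all $Nk^t$ walks of length $t$, and $W_\gamma\in\{0,1\}$. Fix $L$. Call a walk clean if its sites, the other inputs at each of its steps, and their ancestors up to $L$ generations are all distinct. A walk specified by its last site and its slots fails to be clean with probability $O(t^2/N)$. With high probability, at least half of the walks are therefore clean.

Let $\gamma$ be clean and $|m|\le\theta$. For $s>L$, the $s$th factor of $W_\gamma$ is a function of $S(s-1-L)$ and of the noise in its own trees of ancestors. Given that state, its $k-1$ arguments are independent, and by (\ref{eq:phi}) their means have modulus at most $(\theta/b)^L$. They are tied with probability at least $(1-\eps_L)/(kb)$, where $\eps_L\to0$. Average these factors from the last to the first, as in Proposition~\ref{prop:weight}. The first $L$ factors all equal one with probability at least $((1-\theta)/2)^{kL}$, since each spin takes either value with conditional probability at least $(1-\theta)/2$.

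The function $P^t\Sigma$ is odd and the derivative above is non-negative. Integrating over $m\in[0,\theta]$ and taking $L$ large, we get
\[
P^t\Sigma(1,\dots,1)\ge c_LN\big((1-\eps_L)\theta/b\big)^t\ge N^{1/2+\eps/3}
\]
for large $N$, with $c_L>0$. By Proposition~\ref{prop:crit}(i) the variance is at most $N^{1+\eps/3}$. Chebyshev's inequality shows that the sign of $\Sigma(S(t))$ distinguishes the two constant initial states with probability tending to one.
\end{proof}

\subsubsection{Ferromagnetic phase}

Now let $\theta>b(k)$. By (\ref{eq:phi}), $\phi$ is strictly concave on $[0,1]$ and has a fixed point $m^*\in(0,1)$ that attracts $(0,1]$. Fix $m_0\in(0,m^*)$, so that $\zeta=\phi(m_0)-m_0>0$. Define the odd, monotone map $\Phi$ of $[-1,1]^N$ by
\[
\Phi(y)_i=\theta\Maj(y_{i_1},\dots,y_{i_k}),
\]
and call a coordinate \emph{low} if it is below $m_0$.

We use a standard property of the wiring. If $n_v$ counts the walks of length at most $h$ from $v$, then for each fixed $h$, with high probability,
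\begin{equation}
\sum_vn_v^2\le C_hN.\label{eq:walks}
\end{equation}
Indeed, the sum counts copies of finitely many connected patterns, so its mean and its variance are $O(N)$. By the Cauchy--Schwarz inequality, at most $\sqrt{C_h\delta}\,N$ sites can then be reached in $h$ or fewer steps from any set of $\delta N$ sites.

The next statement rests on the sparsity of small sets. Expansion of small sets in the same random graph was used by Chatterjee and Durrett~\cite{CD} to prove persistence of the threshold contact process.

\begin{proposition}\label{prop:repair}
There is $\delta\in(0,1/4)$ such that for every $\delta'>0$ there is an integer $n$ with the following property. With high probability, whenever $y\in[-1,1]^N$ has at most $\delta N$ low coordinates, $\Phi^n(y)$ has at most $\delta'N$.
\end{proposition}

\begin{proof}
Fix an integer $\ell\ge1+2/\zeta$ and let $\kappa=1/(6\ell)$. The probability that some set of $h$ sites spans more than $(1+\kappa)h$ wires is at most
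\[
\binom Nh2^{kh}(h/N)^{(1+\kappa)h}\le\big[\rme\,2^k(h/N)^\kappa\big]^h.
\]
For a small $\delta_0\in(0,1)$ the sum over $1\le h\le\delta_0N$ tends to zero, so we may assume there is no such set. The same sparsity then holds for every set of at most $\delta_0N$ nodes. Indeed, if the site $v$ occurs $\nu(v)$ times in the set, a wire from $u$ to $v$ has at most $\min\{\nu(u),\nu(v)\}$ copies there, and we can sum the bound over the level sets $\{\nu\ge h\}$. Put $\delta=\delta_0/(20\ell)$.

Give the node $(i,s)$ the value $\Phi^s(y)_i$. Call a low node a \emph{fork} if $s=0$ or if at least two wires enter it from low nodes. Any other low node has exactly one such wire, because $\phi(m_0)>m_0$. If that wire carries the value $y'$, the node has value at least $\phi(m_0)-(m_0-y')=y'+\zeta$. Following these wires backwards from a low node, we therefore reach a fork in fewer than $\ell$ steps.

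We claim that if the times in $(s_0-\ell,s_0]$, with $s_0\ge0$, contain $n_0\le3\delta N$ forks, then at most $2n_0$ forks occur after $s_0$. Otherwise take the earliest $n_1=2n_0+1$ forks after $s_0$. From each, follow two low incoming wires backwards until a fork is reached. That fork is among the $n_0$ old or the $n_1$ chosen ones. The resulting graph has at most $3\ell n_1\le\delta_0N$ nodes. In it, chosen forks have in-degree two, old forks have in-degree zero, and all other nodes have in-degree one. Its wires thus outnumber its nodes by at least $n_1-n_0>n_1/2$. Sparsity allows an excess of at most $3\ell n_1\kappa=n_1/2$, which proves the claim.

Taking $s_0=0$ shows that there are at most $3\delta N$ forks altogether. One of the windows $((h-1)\ell,h\ell]$, $1\le h\le J$, has at most $3\delta N/J$ of them. By the claim, the last window has at most $6\delta N/J$. Every low node at time $n=J\ell$ is reached from one of these in fewer than $\ell$ steps. For large $J$ the result follows from (\ref{eq:walks}).
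\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Put $\eps'=\delta(m^*-m_0)/8$, and choose $L$ with $\phi^L(m_0)\ge m^*-\eps'$ and $\phi^L(1)\le m^*+\eps'$. Choose $\delta'$ with $\sqrt{C_L\delta'}\le\delta/8$, and take $n$ from Proposition~\ref{prop:repair}. Let $V(x)$ be the number of low coordinates of $\Phi^L(x)$.

Start from any $x$ with $V(x)\le\delta N$. Then $\Phi^{L+n}(x)$ has at most $\delta'N$ low coordinates. By monotonicity and (\ref{eq:walks}), $\Phi^{2L+n}(x)_i\ge m^*-\eps'$ for all but $\delta N/8$ sites. With high probability all but $o(N)$ sites have distinct ancestors up to generation $2L+n$, and for these sites multilinearity gives
\[
\av{\Phi^L(S(L+n))_i}=\Phi^{2L+n}(x)_i.
\]
The variable being averaged never exceeds $m^*+\eps'$. When its mean is at least $m^*-\eps'$, Markov's inequality shows that it is low with probability at most $2\eps'/(m^*-m_0)=\delta/4$. Hence $\av{V(S(L+n))}\le\delta N/2$.

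Changing one noise variable at the site $v$ changes $V(S(L+n))$ by at most the number of sites reachable from $v$ within $2L+n$ steps. By (\ref{eq:walks}), the squares of these changes sum to $O(N)$. The bounded differences inequality~\cite{McD} bounds the probability of exceeding the mean by $s$ by $\exp(-2s^2/\sum c_i^2)$, where the $c_i$ are the maximal changes. So $V(S(L+n))>\delta N$ has probability at most $\rme^{-2cN}$ for some $c>0$, uniformly in $x$.

The state $(1,\dots,1)$ has $V=0$. From it, the chain lies in $\{x:V(x)\le\delta N\}$ at the first $\lceil\rme^{cN}\rceil$ multiples of $L+n$ with probability $1-o(1)$. From $(-1,\dots,-1)$ it lies likewise in $\{x:V(-x)\le\delta N\}$. These sets are disjoint, because $V(x)+V(-x)\ge N$. Since $d$ is non-increasing, (c) follows.
\end{proof}

\subsection{Networks of even connectivity}

For even $k$ one may add an input that every function ignores. Theorem~\ref{thm:main}(a) then gives logarithmic mixing for every $\mathcal P$ when $\theta<b(k+1)=b(k)\,k/(k+1)$. For unate functions, which include threshold functions with weights of either sign, we reach the whole range considered in~\cite{MS}.

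\begin{proposition}\label{prop:even}
Let $k$ be even and $\theta<b(k)$. If $\mathcal P$ is balanced on average and supported on unate functions, then $d(\lceil(2+\eps)t_N\rceil)\to0$ in probability for every $\eps>0$.
\end{proposition}

\begin{proof}
Let $\chi(m)$ be the mean of $\sgn\sum_jS_j$ for $k$ independent spins of mean $m$. The proof of the first proposition of~\cite{MS} shows that, for any distribution balanced on average, $\E\alpha(m,\dots,m)\le\chi(m)$ on $[0,1]$, with the reverse inequality on $[-1,0]$. Discarding a random input shows that $\chi$ is the mean of the majority of $k-1$ spins. Thus $|\chi(m)|\le|m|/b(k)$ by (\ref{eq:phi}).

Let $\alpha^\uparrow$ be the non-decreasing function obtained from $\alpha$ by negating some inputs. Its distribution is still balanced on average. Let $[y_L^-,y_L^+]$ be the interval of possible means at $o$ from generation $L$, and put $c_L=\max\{\E y_L^+,-\E y_L^-\}\ge0$. Then $y_{L+1}^+$ is $\theta\alpha^\uparrow$ evaluated at independent copies of $y_L^+$ or $-y_L^-$. Hence
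\[
\E y_{L+1}^+\le\theta\,\E\alpha^\uparrow(c_L,\dots,c_L)\le\frac{\theta}{b(k)}c_L,
\]
and the same bound holds for $-\E y_{L+1}^-$. It follows that the tree forgets and that $\E m_o=0$. As each $\partial_j\alpha$ has a fixed sign,
\[
\lambda=\theta\,\E\sum_j\partial_j\alpha^\uparrow(0,\dots,0)\le\theta\Big\langle\Big|\sum_j\xi_j\Big|\Big\rangle=\frac\theta{b(k)}.
\]
Since $b(k)\le1$, Proposition~\ref{prop:crit}(ii) applies with any $\rho\in(\theta/b(k),1)$.
\end{proof}

\section{Discussion\label{sec:discussion}}

For odd $k\ge3$, the bound that Mozeika and Saad derived from the magnetization is the threshold for the whole quenched network. When $\theta<b(k)$, every distribution of functions mixes in logarithmic time, and none is slower to leading order than the majority. When $\theta>b(k)$, the majority keeps a bit for an exponentially long time. In this ensemble, storing information in correlations does not improve the worst-case threshold or mixing time.

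Several cases are not covered. We say nothing about $\theta=b(k)$. For even $k$ we have not treated balanced distributions of non-unate functions in the window $b(k+1)\le\theta<b(k)$, and we do not claim that the constant in Proposition~\ref{prop:even} is sharp. Proposition~\ref{prop:rec} averages over the slot in which a spin is read, so the proof does not apply to functions chosen after the wiring has been seen, or to designed circuits. Models in which every site also reads its own previous state would require a different limiting tree.

\appendix

\section{Loss of information on the tree\label{app:rec}}

Here we prove Proposition~\ref{prop:rec}.

\subsection{Weak channels}

Call a channel from a spin $X$ to a finite variable $Y$ \emph{weak} if its likelihood ratios $\Pr(y|+)/\Pr(y|-)$ at any two outputs differ by a factor of at most $\rme^{4\beta}$. For such a channel and any Markov chain $(U,V)\to X\to Y$,
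\begin{equation}
I(U;Y|V)\le\theta^2I(U;X|V).\label{eq:sdpi}
\end{equation}
This is a standard strong data-processing inequality~\cite{AG,ES99,PW}, and we recall the argument. For any prior of mean $m=\tanh x$, the posterior mean $M$ lies in an interval $[\tanh x_1,\tanh x_2]$ with $x_2-x_1=2\beta$. Therefore
\[
\frac{\Var M}{1-m^2}\le\frac{(\tanh x_2-m)(m-\tanh x_1)}{1-m^2}=\frac{\sinh(x_2-x)\sinh(x-x_1)}{\cosh x_1\cosh x_2}\le\tanh^2\beta.
\]
The left side is the ratio of the second derivatives of the entropies $H(Y)$ and $H(X)$ with respect to the prior. So $\theta^2H(X)-H(Y)$ is concave in the prior, and Jensen's inequality gives (\ref{eq:sdpi}).

If $Y$ consists of the conditionally independent outputs of $n$ weak channels, applying (\ref{eq:sdpi}) to each in turn yields
\begin{equation}
I(U;V,Y)\le(1-\theta^2)^nI(U;V)+\big[1-(1-\theta^2)^n\big]I(U;V,X).\label{eq:erasure}
\end{equation}

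Two kinds of channel on $\Tree$ are weak. The first goes from $X_u$ to any finite set of spins in one child branch of $u$: changing $X_u$ changes one transition factor, by a ratio of at most $\rme^{2\beta}$. The second goes from $X_u$ to any finite set of spins in the union of its input branches: given these spins, the odds of $X_u$ lie in $[\rme^{-2\beta},\rme^{2\beta}]$.

\subsection{Information from the child branches}

Let $J_R(u)$ be the mutual information between $X_u$ and the spins of its child branches at distances $R$ and $R+1$. The branches are independent given $X_u$, so $J_R(o)$ is at most the sum of their separate contributions. The root has on average one child in each slot.

View the tree from such a child $c$, whose inputs $c_1,\dots,c_k$ have spins $X_1,\dots,X_k$. Take $R\ge3$. Let $O$ be the spins of the child branches of $c$ at distances $R-1$ and $R$ from $c$. Let $Y_l$ be the spins at these distances in its $l$th input branch. Then
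\begin{equation}
\E J_R(o)\le\sum_{j=1}^k\E\,I\big(X_j;O,(Y_l)_{l\ne j}\big).\label{eq:mecke}
\end{equation}
The $j$th term does not involve the other children of $c_j$, so all terms may be computed in a single copy of $\Tree$ rooted at $c$.

If $c_l$ has $D_l$ children other than $c$, then $Y_l$ consists of $1+D_l$ weak observations of $X_l$. Apply (\ref{eq:erasure}) for each $l\ne j$. It replaces $Y_l$ by $X_l$ with probability $1-(1-\theta^2)^{1+D_l}$, and by nothing otherwise. The $D_l$ are independent Poisson$(k)$ variables. They are also independent of the part of the tree that determines the joint law of $X_1,\dots,X_k,O$. Averaging over them and using the independence of the $X_l$, the $j$th term of (\ref{eq:mecke}) is at most $\E\,I(X_j;O|X_{\mathcal R})$. Here $\mathcal R$ contains each $l\ne j$ independently with the probability $r$ of (\ref{eq:H}).

For a fixed tree, let $I_n$ be the average of $I(X_j;O|X_{\mathcal R})$ over $j$ and over sets $\mathcal R\not\ni j$ of size $n$. Since the inputs are independent, $I(X_j;O|X_{\mathcal R})=I(X_j;O,X_{\mathcal R})$, and so $I_0\le\dots\le I_{k-1}$. The chain rule, averaged over all orderings of the inputs, and then (\ref{eq:sdpi}) give
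\[
\sum_{n=0}^{k-1}I_n=I(X_1,\dots,X_k;O)\le\theta^2I(X_c;O)=\theta^2J_{R-1}(c).
\]
With $q=r^{k-1}$, the sum over $j$ of the averages over $\mathcal R$ is at most
\[
k\big[qI_{k-1}+(1-q)I_{k-2}\big]\le k\max\{\tfrac12,q\}(I_{k-1}+I_{k-2}).
\]
Consequently $\E J_R(o)\le k\theta^2\max\{\frac12,r^{k-1}\}\,\E J_{R-1}(o)$, and $\E J_R(o)\to0$ by (\ref{eq:H}).

\subsection{Information from all branches}

Let $\mathcal A$ consist of $o$ and its ancestors in generations less than $L$, and let $X^{(L)}$ be the spins of generation $L$. Take $R>L$. For $v\in\mathcal A$, let $O_v$ be the part of $O_R$ in the child branches of $v$ that do not contain $o$. Given $X^{(L)}$, the rest of $O_R$ is independent of $X_o$ and the $O_v$. Given $X^{(L)}$ and the spins of $\mathcal A$, the $O_v$ are independent, and the law of $O_v$ depends only on $X_v$. Therefore
\[
I(X_o;O_R)\le I(X_o;X^{(L)})+\sum_{v\in\mathcal A}I(X_v;O_v).
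\]
For $v$ in generation $h$, the corresponding term has expectation $\E J_{R-h}(o)$, which tends to zero as $R\to\infty$. The first term is at most $\log2$, and tends to zero as $L\to\infty$ because the tree forgets. This proves Proposition~\ref{prop:rec}.

\section{Averaging over the quenched disorder\label{app:disorder}}

Here we prove Proposition~\ref{prop:disorder}. Let $\mathcal E$ be the event that all out-degrees are at most $\Delta$, and that no connected subgraph with at most $T$ wires has more wires than sites. Its complement has probability at most $Nk^\Delta/\Delta!+O(1/N)=o(1)$.

\subsection{One site}

Let $a_{1,j}$ and $a_{2,j}$ be the weights of the root of $\Tree$ with its $j$th input branch deleted. Write $B^\pm$ for $B_o$ when the root spin is $\pm1$. Since $A_o\le1\le B^\pm$,
\[
\|A_oB_o^*\|_2\le\|A_o\|_2+\|B^+-1\|_2+\|B^--1\|_2.
\]
As $L\to\infty$, the norms on the right converge to their values under $\mu$, conditioned on the root spin in the last two cases. The convergence is uniform in the state fixed $L$ steps earlier.

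In case (i), let $R\to\infty$ next. Each input branch is a copy of $\Tree$. Proposition~\ref{prop:rec} and Pinsker's inequality therefore give $M_u-m_u\to0$ in probability. As $|m_o|\le\theta$, they also show that the laws of $O_R$ given $X_o=1$ and $X_o=-1$ approach each other in total variation. So each bounded ratio $\ell_c(+)/\ell_c(-)$ tends to one in probability under both laws. All these quantities are dominated by $\rme^{2\beta D}$, where $D$ is the Poisson number of children of $o$. For $n=1,2$, dominated convergence gives
\[
\limsup_{R\to\infty}\limsup_{L\to\infty}\sum_j\E a_{2,j}^n\le\sum_j\E\big(\theta|\partial_j\alpha_o(m)|\big)^n\le\lambda\theta^{n-1}<\rho_0^n.
\]

In case (ii), $\partial_j\alpha_o$ has a fixed sign, and under $\mu$ the $M_u$ are independent with means $m_u$. So $\av{A_o}=|\partial_j\alpha_o(m)|$, and $\sum_j\E a_{1,j}\to\lambda$ as $L\to\infty$, for any $R$.

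We can thus fix $R$, $L$ and $\eps_0\in(0,1)$ such that
\begin{equation}
\sum_j(\E a_{1,j}+\eps_0)\le\rho_0,\qquad\text{and in case (i)}\quad\sum_j(\E a_{2,j}^n+\eps_0)\le\rho_0^n\quad(n=1,2).\label{eq:slots}
\end{equation}

\subsection{One trace}

Specify the sites and slots of one or two walks of length at most $C\log N$, and condition on their trace $H$ being present in the network. Let $a$ stand for $a_1$ or $a_2$. For each plain site $v$, let $j(v)$ be the slot of its incoming wire and fix $n_v\in\{1,2\}$. We claim that there is a random set $G$ of plain sites, whose intersection with each walk is admissible for that walk, such that for large $N$
\begin{equation}
\E\Big[\1_{\mathcal E}\prod_{v\in G}a(v)^{n_v}\prod_{v\text{ plain},\ v\notin G}Q^2\ \Big|\ H\Big]\le\prod_{v\text{ plain}}\big(\E a_{j(v)}^{n_v}+\eps_0\big).\label{eq:trace}
\end{equation}

Declare the sites of $H$ seen, and explore the graphs $\mathcal N_v$ one after another, a wire at a time. To explore a site, reveal its inputs, and ask of each unrevealed wire whether it leaves that site. If an out-degree above $\Delta$ appears, stop everything and assign the score zero. If a new wire leads to a site already seen, abandon the current exploration and give it the score $Q^4/\eps_0$. If the site that was hit is plain and still awaits its turn, skip it when its turn comes and give it the score $\eps_0$. An exploration that is completed puts $v$ into $G$ and has the score $a(v)^{n_v}\le Q^2$. Each skipped site is paired with an abandoned exploration, so the product of the scores dominates the variable in (\ref{eq:trace}).

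At most $O((k+\Delta)^K\log N)=N^{o(1)}$ sites are ever seen. Given the past, the origins of the unrevealed wires are independent, and each is uniform on a set that omits only seen sites. An exploration is therefore abandoned with conditional probability at most $N^{-1+o(1)}$. By the Poisson approximation for the numbers of children, it can be coupled to the corresponding part of an independent copy of $\Tree$, with an error probability of the same order. Since $Q^4/\eps_0=N^{o(1)}$, each score has conditional mean at most $\E a_{j(v)}^{n_v}+\eps_0$. Multiplying these bounds proves (\ref{eq:trace}).

\subsection{Counting traces}

The \emph{shape} of one or two walks records which of their sites and wires coincide, but not the labels or the slots. Each specified wire is present with probability $1/N$. For a given shape and given slots, summing over the labels thus gives a factor of at most $N^{\#\text{sites}-\#\text{wires}}$.

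On $\mathcal E$, the trace of a walk in $\mathcal L_\tau$ has as many wires as sites. For $\tau>T$ this is because the first repeated site is the last one, and for $\tau=T$ it follows from the definition of $\mathcal E$. Such a walk runs without repetition until it closes a directed cycle, follows that cycle for some time, and possibly leaves it through new sites. There are at most $(\tau+1)^3$ shapes, and at most $2K+5$ wires enter sites that are not plain. Use (\ref{eq:trace}) with $a_1$ and $n_v=1$, and sum over the slots with (\ref{eq:slots}). Each plain site contributes at most $\rho_0$. All remaining steps but one contribute $\theta<\rho_0$. This gives the first bound in (\ref{eq:first}) with $C_0=k^{2K+5}/\rho_0$, which does not depend on $T$. A self-avoiding walk has a single shape, with one more site than wires, and this gives the second bound.

For (\ref{eq:second}), take $\gamma,\gamma'\in\mathcal S_t$ with the same last site, and follow $\gamma'$ backwards. It consists of runs along wires of $\gamma$ and of excursions. An excursion leaves a site of $\gamma$ by a wire outside $\gamma$, and lasts until it next meets a site of $\gamma$ or until $\gamma'$ is exhausted. If $\nu$ excursions return to $\gamma$, then $\#\text{sites}-\#\text{wires}=1-\nu$. The shape is determined by the starting time, ending time and landing site of each returning excursion, and the starting time of a possible final one. So there are at most $(t+1)^{3\nu+1}$ shapes.

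At most $2\nu+4K+5$ sites are not plain, and at most twice that many steps of the two walks enter them. Each such step costs a factor $Q$ and has at most $k$ choices of slot. A plain site used by $n_v$ of the two walks contributes at most $\rho_0^{n_v}$, by (\ref{eq:trace}) with $a_2$ and (\ref{eq:slots}). Hence
\[
\E\Big[\1_{\mathcal E}\sum_iZ_i(t)^2\Big]\le\rho_0^{2t}\sum_{\nu\ge0}N^{1-\nu}(t+1)^{3\nu+1}\Big(\frac{kQ}{\rho_0}\Big)^{4\nu+8K+10}\le N^{1+o(1)}\rho_0^{2t}.
\]
For two walks with the same first site, follow $\gamma'$ forwards instead. The count is the same and gives the bound for $Z_i'(t)$. This completes the proof of Proposition~\ref{prop:disorder}.

\end{document}
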